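# Lower bounds on the number of Kogbetliantz cycles for the restricted singular value decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of cycles needed by Zwaan's implicit Kogbetliantz iteration for the restricted singular value decomposition is studied in exact arithmetic, with three main results. The first result concerns the safeguard that keeps the amplification factor in Zwaan's backward error bound below a tolerance $\tau$. If $\tau\ge2$ is at most a small multiple of $\kappa^{1/4}$, then there are $3\times3$ triplets $(I,B,C)$ with $\kappa(B),\kappa(C)\le\kappa$ and $\kappa(CB)<7$ on which every $2\times2$ solver with this safeguard stagnates for $\Omega(\sqrt\kappa/\tau)$ cycles. For Zwaan's solver, this order is sharp among $3\times3$ triplets $(I,B,C)$ whose products are well conditioned and have well-separated singular values. The second result proves Zwaan's conjecture that the iteration without the safeguard brings a singular product into rank-revealing form. Two cycles suffice, and one does not. The third result shows that this bound does not survive perturbations: there are $l\times l$ products, arbitrarily close to a matrix of rank one, on which $l-2$ cycles make arbitrarily little progress. These examples also apply to the choice of angles in LAPACK's xLAGS2, for which $l-1$ is exactly the least number of cycles that guarantees a uniform contraction of the off-diagonal norm.

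**Key words.** Restricted singular value decomposition, Kogbetliantz, stagnation, lower bounds, rank revealing.

**AMS subject classification.** 65F15; 15A18; 65Y20

## 1 Introduction

The restricted singular value decomposition (RSVD) extends the singular value decomposition (SVD) to a triplet of matrices $(A,B,C)$. When the matrices are square and $A$ is nonsingular, the restricted singular values are the reciprocals of the singular values of $M=CA^{-1}B$. Algorithms for computing them are due to Zha [12], Chu, De Lathauwer, and De Moor [4], Drmač [5], and Zwaan [13]. Zwaan's algorithm makes the three matrices triangular and then applies Kogbetliantz's method to $M$ without forming it. Each step calls a solver for $2\times2$ triplets, modeled on the solver of Bai and Demmel [1] for pairs. We call such a solver a *kernel*.

A kernel typically has two solutions to choose from, which differ by a quarter turn. Zwaan's kernel RSVD22 prefers the smaller angles. The bound for its backward error in $A$ grows with a measure of cancellation $\eta_{\max}$. A second kernel, RSVD22-$\tau$, therefore switches to the other solution when $\eta_{\max}$ exceeds a tolerance $\tau$ and the switch lowers it. The stability theorem in [13, Sec. 5] uses this kernel with $\tau=8\kappa(A)$. The experiments in [13, Sec. 9.2] show little loss of speed once $\tau\ge4$, so one may hope that the safeguard is essentially free.

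The classical theory does not decide this question. Forsythe and Henrici [7] prove convergence when all angles stay in a closed subinterval of $(-\pi/2,\pi/2)$, and observe that quarter turns can let an entry evade the pivots forever. Paige and Van Dooren [11] prove ultimately quadratic convergence for separated singular values. Hari and Veselić [9] and Fernando [6] prove global and linear convergence under constraints on the angles, and Bujanović and Drmač [2] treat block methods. In RSVD22-$\tau$, however, the factors $A$, $B$, and $C$ decide which angles are used. We know of no earlier lower bounds on the number of cycles for either of Zwaan's kernels.

This work has three main results. The first, in Section 3, is that the safeguard can cost $\Omega(\sqrt\kappa/\tau)$ cycles, where $\kappa$ bounds the condition numbers of $B$ and $C$, and $\tau$ is at most a small multiple of $\kappa^{1/4}$. This happens already for $3\times3$ triplets with $A=I$ and $\kappa(M)<7$, and for every kernel that enforces the tolerance. The mechanism is that of Forsythe and Henrici; what is new is a triplet that keeps forcing approximate quarter turns. We prove a matching upper bound for $3\times3$ triplets with $A=I$ when the singular values of $M$ are separated from each other and from zero.

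The second result, in Section 4, settles a conjecture from [13, Sec. 4.2]. Zwaan's postprocessing needs $M$ in the form $\left[\begin{smallmatrix}M_{11}&M_{12}\\0&0\end{smallmatrix}\right]$ with $M_{11}$ nonsingular. He conjectures that finitely many cycles with RSVD22 produce this form, and otherwise obtains it with two additional rank decisions. We show that two cycles suffice and can be necessary. With RSVD22-$\tau$ and any fixed finite tolerance, the statement is false. See Paige [10, Sec. 5] for a related analysis of zero patterns for matrix pairs.

The third result, in Section 5, is that nearly singular products behave differently. For $l\times l$ matrices, RSVD22 can miss the dominant singular value entirely for $l-2$ cycles. The same holds for the choice of angles in LAPACK's routine xLAGS2, and for that choice we show that the number $l-2$ is best possible.

Throughout this work, matrices are real and arithmetic is exact. We write $\mathbf e_j$ for the canonical basis vectors, $\|\cdot\|$ for the 2-norm, $\kappa(\cdot)$ for the corresponding condition number, and $\operatorname{off}(\cdot)$ for the Frobenius norm of the off-diagonal part. Absolute values act elementwise, and $\|\cdot\|_1$ is the sum of the magnitudes in a row or column vector. The notation $f\lesssim g$ means $f=O(g)$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

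## 2 Background and theory

### 2.1 The iteration

A *triplet* consists of upper-triangular $l\times l$ matrices $A$, $B$, $C$ with $A$ nonsingular, and its *product* is $M=CA^{-1}B$. The $i$th *row sweep* consists of the steps $(i,i+1),\dots,(i,l)$. A *cycle* consists of the row sweeps $1,\dots,l-1$.

The *pivots* $\hat A$, $\hat B$, $\hat C$, $\hat M$ of step $(i,j)$ are the principal submatrices with indices $i$ and $j$. The kernel returns orthogonal $2\times2$ matrices $P$, $Q$, $U$, $V$ such that $P^T\hat AQ$, $P^T\hat BU$, and $V^T\hat CQ$ are lower triangular and $V^T\hat MU$ is diagonal. These transformations are then applied to rows and columns $i$ and $j$ of the full matrices.

Just before step $(i,j)$, all four matrices are upper triangular with respect to the index order

$$
i+1,\dots,j-1,\ \ i,\ j,\ \ j+1,\dots,l,\ \ i-1,\dots,1. \tag{1}
$$

This follows by induction, because the step exchanges the neighbors $i$ and $j$ in this order. Hence the pivots are upper triangular and $\hat M=\hat C\hat A^{-1}\hat B$. A cycle ends with lower-triangular matrices, and the next cycle works on $(A^T,C^T,B^T)$. We write $M^{(t)}$ for the upper-triangular product after $t$ cycles and transpositions. Each step lowers $\operatorname{off}(M)^2$ by $m_{ij}^2$.

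The signs of the columns of $P$, $Q$, $U$, and $V$ affect only the signs of rows and columns of the iterates. We may therefore take $U=R(\phi)$ and $V=R(\psi)$ with $|\phi|,|\psi|\le\pi/2$, and write

$$
R(\phi)=\begin{bmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{bmatrix},\qquad
\hat M=\begin{bmatrix}a&b\\0&d\end{bmatrix},\qquad
V^T\hat MU=\begin{bmatrix}a'&0\\0&d'\end{bmatrix}.
$$

If $\hat M$ has distinct nonzero singular values, then there are exactly two solutions up to signs. They differ by a quarter turn of both $U$ and $V$. The next lemma collects what we need to know about them.

**Lemma 1.** *It holds that*

$$
a\cos\psi=a'\cos\phi,\quad a\sin\psi=d'\sin\phi,\quad d\cos\phi=d'\cos\psi,\quad d\sin\phi=a'\sin\psi, \tag{2}
$$

*and, if $a'\cos\phi\cos\psi\ne0$, that*

$$
\tan\psi=(d'/a')\tan\phi,\qquad b=a\tan\phi-d\tan\psi. \tag{3}
$$

*Furthermore, the following statements are true.*

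1. *If $|a|>|d|$, and if $|\phi|+|\psi|\le\pi/2$ or $|\psi|\le\pi/4$, then $|a'|>|d'|$.*
2. *If $a\ne0$, $|d|\le|a|/2$, and $|a'|\ge|d'|$, then*

$$
|a'|\asymp|a|+|b|,\qquad|\tan\phi|\asymp|b/a|,\qquad|\psi|\le|\phi|,\qquad|\sin\psi|\le|d/a'|. \tag{4}
$$

*Proof.* Let $\Sigma=\operatorname{diag}(a',d')$. Comparing entries in $V^T\hat M=\Sigma U^T$ and $\hat MU=V\Sigma$ gives (2) and $b\cos\psi+d\sin\psi=a'\sin\phi$, and hence (3). The first statement follows from

$$
a^2-d^2=(a'^2-d'^2)(\cos^2\phi-\sin^2\psi),\qquad a^2+b^2-d^2=(a'^2-d'^2)\cos2\psi,
$$

which are consequences of (2) and of $\hat M\hat M^T=V\Sigma^2V^T$. In the second statement we have $|a'|=\|\hat M\|$. By (2), $|\sin\psi|\le|d/a'|\le1/2$ and $\cos\phi\neq0$. Now (3) gives $|\psi|\le|\phi|$ and $b=(a-dd'/a')\tan\phi$. ∎

### 2.2 The kernels

When $\hat M$ is nonsingular, RSVD22 [13, Alg. 2] minimizes the larger of the two angles. This *min–max rule* is equivalent to $|\phi|+|\psi|\le\pi/2$. To cover singular pivots too, we need the following properties of RSVD22, which can be read off from [13, Sec. 4.2].

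- **(K1)** If $\hat M\ne0$, then $a'\ne0$.
- **(K2)** If $\hat c_{11}=\hat b_{22}=0$, so that $\hat M=0$, then $\hat BU\mathbf e_1=0$. If also $\hat b_{11}=0$, then $U=I$.
- **(K3)** In all other cases with $\hat M=0$, we have $U=V=I$.

For $\hat B=0$, property (K2) uses the usual convention that a rotation with nothing to annihilate is the identity.

LAPACK's xLAGS2 starts from the solution with $|a'|\ge|d'|$, for which $|\psi|\le|\phi|$, and makes a quarter turn only if both angles exceed $\pi/4$ in magnitude. It therefore obeys the *left rule* $|\psi|\le\pi/4$. We call the constraint $|\phi|\le\pi/4$ the *right rule*.

The safeguard is based on the following quantities from [13, Sec. 5].

**Definition 2.** For a solution with $\mathbf v=V\mathbf e_1$ and $\mathbf u=U\mathbf e_2$, let

$$
\eta_g=\frac{\||\mathbf v|^T|\hat C|\|_1}{\|\mathbf v^T\hat C\|_1},\quad
\eta_k=\frac{\||\mathbf v|^T|\hat C||\operatorname{adj}\hat A|\|_1}{\|\mathbf v^T\hat C\operatorname{adj}\hat A\|_1},\quad
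\eta_l=\frac{\||\hat B||\mathbf u|\|_1}{\|\hat B\mathbf u\|_1},\quad
\eta_h=\frac{\||\operatorname{adj}\hat A||\hat B||\mathbf u|\|_1}{\|(\operatorname{adj}\hat A)\hat B\mathbf u\|_1},
$$

where a quotient with zero denominator is $\infty$, and let

$$
\eta_{\max}=\max\{\min\{\eta_g,\eta_h\},\min\{\eta_k,\eta_l\}\}.
$$

We call a kernel *$\tau$-guarded* if, on pivots $\hat M$ with distinct nonzero singular values, it returns a solution with $\eta_{\max}\le\tau$ whenever one exists.

Zwaan's first-order bound for the relative backward error in $\hat A$ is $44.5+342\eta_{\max}$ times the unit roundoff. His kernel RSVD22-$\tau$ starts from the $U$ and $V$ of RSVD22. Except in case (K2), it makes a quarter turn if $\eta_{\max}>\tau$ and the turn lowers $\eta_{\max}$. It is thus $\tau$-guarded.

This description follows the text of [13, Sec. 5]. Lines 6–7 of the printed Algorithm 3 read slightly differently and switch whenever $\eta_g>\tau$. The proof of Theorem 4 covers that version as well.

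## 3 The cost of a small $\eta_{\max}$

### 3.1 Idle steps

Let $l=3$. In this section we undo the transpositions and always list the indices in the order that makes the matrices upper triangular, as in implementations with adjacent pivots [3]. The steps then act on the positions $(k,k+1)$ for $k=1,2,1,2,\dots$. In even cycles the kernel sees the pivots reflected in their antidiagonals, with $B$ and $C$ interchanged. This exchanges the two angles, $\eta_g$ with $\eta_l$, and $\eta_h$ with $\eta_k$. It affects neither the min–max rule nor $\eta_{\max}$.

Because each step exchanges two indices, its *effective* rotations in these coordinates differ by a quarter turn from those of the kernel. For the rest of this section, $U=R(\phi)$ and $V=R(\psi)$ denote the effective rotations. The $\eta$s of the step then belong to the vectors $V\mathbf e_2$ and $U\mathbf e_1$, and those of the *rejected* solution belong to $V\mathbf e_1$ and $U\mathbf e_2$. We call a step *idle* if its effective angles are small.

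If $A=I$, then $A$ remains the identity and $\eta_{\max}=\min\{\eta_g,\eta_l\}$. For nonsingular pivots, the solution rejected by an idle step has

$$
\eta_g=\frac{|\hat c_{11}|+|\hat c_{12}|+|\hat c_{22}\tan\psi|}{|\hat c_{11}|+|\hat c_{12}+\hat c_{22}\tan\psi|}\le1+2\left|\frac{\hat c_{22}}{\hat c_{11}}\tan\psi\right|. \tag{5}
$$

If this $\eta_g$ exceeds 1, then $\hat c_{12}\hat c_{22}\tan\psi<0$, so the second row of $V^T\hat C$ is formed without cancellation. In that case the idle step itself, and its new pivot $\hat C'$, satisfy

$$
\eta_{\max}=1\qquad\text{and}\qquad|\hat c_{22}'|\ge|\hat c_{22}|\cos\psi. \tag{6}
$$

After any step, one superdiagonal entry of $M$ is zero and the other lies in the next pivot. Let $z$ be the magnitude of the latter, and let $h=|m_{13}|$ and $m_i=|m_{ii}|$. Primes denote the values one step later.

**Lemma 3.** *Every step from such a matrix satisfies $h^2=h'^2+z'^2$. If $\|M\|$, $\|M^{-1}\|$, and $1/h$ are bounded and $z'$ is small enough, then $|\phi|\asymp|\psi|\asymp z'$, $m_i'=m_i+O(z'^2)$, and*

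$$
z=z'\left(\frac{|m_k^2-m_{k+1}^2|}{m_2h}+O(z'^2)\right). \tag{7}
$$

*Proof.* The step rotates the pair formed by $m_{13}$ and the zero superdiagonal entry. The angle is $\psi$ if $k=1$ and $\phi$ if $k=2$. This gives the first claim, with $z'=h|\sin\psi|$ or $z'=h|\sin\phi|$, respectively. The two tangents are comparable by (3), and (2) gives $a'/a=d/d'=1+O(z'^2)$. Hence $\tan\psi=(d/a)(1+O(z'^2))\tan\phi$, and (3) yields

$$
b=\left(\frac{a^2-d^2}{d}+O(z'^2)\right)\tan\psi=\left(\frac{a^2-d^2}{a}+O(z'^2)\right)\tan\phi .
$$

Use the first expression for $k=1$ and the second for $k=2$. ∎

### 3.2 The lower bound

We now construct a triplet for which $z$ neither grows nor decays over a pair of idle steps, and for which every idle step makes the next one compulsory.

**Theorem 4.** *There is an absolute constant $\gamma_0>0$ with the following property. If $2\le\tau\le\gamma_0\kappa^{1/4}$, then there is a $3\times3$ triplet $(I,B,C)$ with $\kappa(B),\kappa(C)\le\kappa$ and $\kappa(M)<7$ such that every $\tau$-guarded kernel gives*

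$$
\operatorname{off}(M^{(t)})\ge\tfrac12\|M\|\quad\text{and}\quad\max_i|m^{(t)}_{ii}|\le\tfrac45\|M\|\qquad\text{for }0\le t\le\gamma_0\frac{\sqrt\kappa}{\tau}. \tag{8}
$$

*For the same triplet, RSVD22 gives $\operatorname{off}(M^{(1)})=O(\tau/\sqrt\kappa)\|M\|$.*

*Proof.* For small $\theta$ and $\mu$ with $0<\theta^2\le\mu\le\theta$, let

$$
C=\begin{bmatrix}\mu^2&-\theta\mu&-1\\0&\mu&0\\0&0&1\end{bmatrix},\quad
B=\frac1{\mu^2}\begin{bmatrix}4&8\theta&4\\0&2\mu&0\\0&0&\mu^2\end{bmatrix},\quad
M=CB=\begin{bmatrix}4&6\theta&3\\0&2&0\\0&0&1\end{bmatrix}. \tag{9}
$$

Let $M_*$ be the last matrix with $\theta=0$. Its singular values are $2$ and $(\sqrt{34}\pm\sqrt{18})/2$, the latter being approximately $5.037$ and $0.794$. Near $M_*$ the diagonal entries are separated, so each step has one solution with effective angles $O(z)$. Let $M_s$ and $C_s$ be the matrices after $s$ such idle steps. We first describe this sequence and then show that a $\tau$-guarded kernel must follow it. All implied constants are absolute.

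*The product stays near $M_*$.* Let $\Delta_s$ be the distance from $(m_1,m_2,m_3,h)$ to $(4,2,1,3)$ after $s$ steps. Put $\zeta_s=z_s/6$ for even $s$ and $\zeta_s=z_s/3$ for odd $s$, so that $\Delta_0=0$ and $\zeta_0=\theta$. At $M_*$, the quotient in (7) equals $2$ for $k=1$ and $1/2$ for $k=2$. Lemma 3 therefore gives

$$
\zeta_{s+1}=\zeta_s\bigl(1+O(\Delta_s+\zeta_s^2)\bigr),\qquad\Delta_{s+1}\le\Delta_s+O(\zeta_s^2).
$$

If $s\le1/\theta$ and all earlier $\zeta$s lie in $[\theta/2,2\theta]$, then it follows that $\Delta_s=O(s\theta^2)$ and $\log(\zeta_s/\theta)=O(s^2\theta^2)$. By induction there is a constant $\gamma_1>0$ such that

$$
\theta/2\le\zeta_s\le2\theta\quad\text{and}\quad M_s=M_*+O(\theta)\qquad\text{for }s\le\gamma_1/\theta. \tag{10}
$$

We restrict $s$ to this range. All effective angles then have magnitude $\asymp\theta$.

*The superdiagonal of $C_s$ follows that of $M_s$.* Let $W_s$ be the product of the first $s$ left rotations, so that

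$$
M_sM_s^T=W_s^TMM^TW_s,\qquad C_sC_s^T=W_s^TCC^TW_s.
$$

The matrix

$$
M_*M_*^T=\begin{bmatrix}25&0&3\\0&4&0\\3&0&1\end{bmatrix}
$$

has simple eigenvalues. By (10), $W_s$ is thus within $O(\theta)$ of one of the eight orthogonal matrices that commute with it. Since $W_0=I$ and $W_{s+1}-W_s=O(\theta)$, we have $W_s=I+O(\theta)$, uniformly in $s$.

Let $p$ and $q$ be the $(1,2)$ and $(2,3)$ entries of $M_s$. The $(1,2)$ and $(3,2)$ entries of $M_sM_s^T$ are $2p+3q$ and $q$, up to $O(\theta^2)$. First-order perturbation theory gives the unit eigenvector of $M_sM_s^T$ near $\mathbf e_2$ as

$$
\mathbf w_s=\left(-\frac{p+2q}{12},\ 1,\ \frac{2q-p}{12}\right)^T+O(\theta^2).
$$

Moreover, $\mathbf w_s=W_s^T\mathbf w_0$. Now let $\mathbf x=(1,\theta,1)^T$ and $\mathbf y=(-1,0,1)^T$. At $s=0$ we have $p=6\theta$ and $q=0$, so $\mathbf x^T\mathbf w_0$ and $\mathbf y^T\mathbf w_0$ are $O(\theta^2)$. Since $W_s^T$ preserves these inner products,

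$$
(W_s^T\mathbf x)_2=p/6+O(\theta^2),\qquad(W_s^T\mathbf y)_2=-q/3+O(\theta^2).
$$

From (9) we get

$$
CC^T=\mathbf y\mathbf y^T+O(\mu^2),\qquad\mu^4(CC^T)^{-1}=\mathbf x\mathbf x^T+O(\mu^2).
$$

Write $c_{ij}$ for the entries of $C_s$. By triangularity, the last column of $C_sC_s^T$ is $c_{33}C_s\mathbf e_3$, and the first column of $(C_sC_s^T)^{-1}$ begins with $c_{11}^{-2}(1,-c_{12}/c_{22})^T$. Together with $|\det C_s|=\mu^3$ and $\mu\le\theta$, this gives

$$
|c_{ii}|=\mu^{3-i}(1+O(\theta)),\qquad\frac{c_{12}}{c_{22}}=-\frac p6+O(\theta^2),\qquad\frac{c_{23}}{c_{33}}=-\frac q3+O(\theta^2). \tag{11}
$$

*The idle steps are compulsory.* Consider an idle step at position $k$. It annihilates $m_{k,k+1}$. Applying (11) after the step, and using $\theta^2\le\mu$, we find

$$
\|(V\mathbf e_1)^T\hat C\|=\|\mathbf e_1^T\hat C'\|\lesssim\mu|\hat c_{22}|.
$$

Furthermore, $\hat BU\mathbf e_2=d'\hat C^{-1}V\mathbf e_2$, so that

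$$
\|\hat BU\mathbf e_2\|=|d'|\,\frac{\|\mathbf e_1^T\hat C'\|}{|\det\hat C|}\lesssim\frac{\mu}{|\hat c_{11}|}.
$$

These two estimates bound the denominators of $\eta_g$ and $\eta_l$ for the rejected solution. The numerators are at least

$$
|\hat c_{22}\sin\psi|\gtrsim\theta|\hat c_{22}|\qquad\text{and}\qquad|\hat b_{11}\sin\phi|\gtrsim\theta/|\hat c_{11}|,
$$

respectively. The rejected solution therefore has $\eta_{\max}\ge\gamma_2\theta/\mu$ for a constant $\gamma_2\in(0,1]$. If $\theta\ge2\tau\mu/\gamma_2$, then this value exceeds $\tau$, while the idle step has $\eta_{\max}=1$ by (6). By induction, every $\tau$-guarded kernel takes the idle steps.

*The choice of parameters.* The matrices $C\operatorname{diag}(\mu^2,\mu,1)^{-1}$ and $\operatorname{diag}(\mu^2,\mu,1)B$ have bounded condition numbers. Hence $\kappa(B),\kappa(C)\le\gamma_3\mu^{-2}$ for a constant $\gamma_3$. Take

$$
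\mu=(\gamma_3/\kappa)^{1/2},\qquad\theta=2\tau\mu/\gamma_2.
$$

If $\gamma_0$ is small enough, then the assumption on $\tau$ makes $\theta$ small and ensures $\theta^2\le\mu\le\theta$. A cycle has three steps, so (8) follows from (10) and the value of $\|M_*\|$. The bound $\kappa(M)<7$ follows from $\kappa(M_*)<6.4$.

Finally, RSVD22 uses kernel angles $O(\theta)$ in its first step. Its second step then annihilates the entry near 3, which leaves $\operatorname{off}(M)=O(\theta)$. ∎

Since $A=I$, the theorem includes the tolerance $8\kappa(A)=8$ of Zwaan's stability theorem, for which it gives $\Omega(\sqrt\kappa)$ cycles.

The stagnation can also be mistaken for convergence. For $A=I$, the convergence measure of [13, Sec. 4.1] is the maximum $\rho$, over a cycle, of

$$
\frac{|b|}{\|\mathbf e_1^T\hat C\|\,\|\hat B\mathbf e_2\|}.
$$

The experiments in [13] stop after an even cycle if $0.99\rho_{\min}<\rho<0.01$, where $\rho_{\min}$ is the least value from the earlier cycles.

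**Corollary 5.** *For every finite $\tau\ge2$, there is a triplet of the form (9) on which RSVD22-$\tau$ meets this stopping criterion after two cycles, although $\operatorname{off}(M^{(2)})\ge\|M\|/2$.*

*Proof.* Fix $\lambda\ge\max\{100,2\tau/\gamma_2\}$, put $\theta=\lambda\mu$, and let $\mu\to0$. The first six steps are idle. Up to factors $1+o(1)$, the proof above shows that each of them has

$$
|b|=3|d|\theta,\qquad\hat c_{12}/\hat c_{22}=-b/(3d),\qquad|\hat c_{11}/\hat c_{22}|=\mu.
$$

Since $\hat B\mathbf e_2=\hat C^{-1}(b,d)^T$, we get, again up to such factors,

$$
\|\mathbf e_1^T\hat C\|=\mu|\hat c_{22}|\sqrt{1+\lambda^2},\qquad\|\hat B\mathbf e_2\|=|d/\hat c_{22}|\sqrt{1+16\lambda^2}.
$$

In both cycles, $\rho$ thus tends to $3\lambda/\sqrt{(1+\lambda^2)(1+16\lambda^2)}$, which lies in $(0,0.01)$. ∎

### 3.3 The matching upper bound

No triplet of the same kind stagnates much longer. The reason is that each compulsory step moves $h$ a little, and eventually moves it away from the only value at which $z$ is stationary.

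**Theorem 6.** *For each $\delta\in(0,1)$ there is a constant $K_\delta$ with the following property. Let $\tau\ge2$, and let $(I,B,C)$ be a nonsingular $3\times3$ triplet. Suppose that the singular values of $M$ are at distance at least $\delta\|M\|$ from each other and from zero. Then RSVD22-$\tau$ gives*

$$
\operatorname{off}(M^{(t)})\le\delta\|M\|\qquad\text{for all }t\ge K_\delta\bigl(1+\sqrt{\kappa(C)}/\tau\bigr).
$$

*Proof.* Scale so that $\|M\|=1$, and let the implied constants depend on $\delta$. Let $z_s$ and $h_s$ be the values after step $s\ge1$. After step $s+1$ we have $\operatorname{off}(M)=h_s$, so it suffices to count the $s$ with $h_s>\delta$.

By Lemma 3, $\sum_sz_s^2=O(1)$. Fix a small $z_*>0$ that depends only on $\delta$. Apart from $O(1)$ exceptions, the indices to be counted form $O(1)$ runs of consecutive integers on which $z_s\le z_*$. We bound the length of one run, ignoring two indices at each of its ends. Every step in the run is idle, and (7) gives $z_s\lesssim z_{s+1}$.

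*A lower bound for $z_s$.* An idle step violates the min–max rule, so the kernel must have rejected a solution with $\eta_g>\tau$. By (5),

$$
|\tan\psi|\ge\tfrac14\tau|\hat c_{11}/\hat c_{22}|.
$$

Multiply these inequalities for a step with $k=1$ and the following step with $k=2$. By (6), the first of these steps does not decrease $|c_{22}|$ by more than a factor $\cos\psi$. Hence $z_{s-1}z_s\gtrsim\tau^2|c_{11}/c_{33}|\ge\tau^2/\kappa(C)$ for even $s$, and so

$$
z_s\gtrsim z_{\min}:=\tau/\sqrt{\kappa(C)}\qquad\text{for even }s. \tag{12}
$$

In particular, we may assume that $z_{\min}\lesssim1$.

*The growth of $z_s$.* As a polynomial in the nonzero superdiagonal entry, $\det(MM^T-m_2^2I)$ is even and vanishes at zero. Thus $m_2=\sigma+O(z^2)$ for a singular value $\sigma$ of $M$. By Lemma 3 and the separation, $\sigma$ is the same throughout the run. Let $\sigma'$ and $\sigma''$ be the other singular values. The invariance of the Frobenius norm and of $|\det M|$ gives

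$$
(m_1^2-m_2^2)(m_2^2-m_3^2)=m_2^2(L-h^2)+O(z^2),\qquad L=\frac{(\sigma'^2-\sigma^2)(\sigma^2-\sigma''^2)}{\sigma^2},
$$

where $|L|\asymp1$. Applying (7) twice, we obtain

$$
z_s/z_{s+2}=g(h_s^2)+O(z_{s+2}^2),\qquad g(x)=|L/x-1|. \tag{13}
$$

*The length of the run.* From now on $s$ is even. The sequence $h_s$ decreases and $g$ has at most two intervals of monotonicity. We can therefore cut the run into at most five pieces, on each of which $g\le1/2$, or $1/2<g\le1$, or $g>1$. On a piece of the first kind, $z_{s+2}\ge\frac43z_s$, so its length is $O(1/z_{\min})$ by (12).

On any other piece, start with $y_s=\log z_s$ and define $y_{s+2}=y_s-\log g(h_s^2)$. This sequence is monotone. The errors in (13) have a bounded sum, so $y_s=\log z_s+O(1)$. Since $g(h_s^2)\asymp1$,

$$
|y_{s+2}-y_s|\gtrsim|g(h_s^2)^2-1|=\frac{2|L|}{h_s^4}\,|h_s^2-L/2|\gtrsim|h_s^2-L/2|.
$$

Suppose that $n\ge2$ of the $y_s$ lie in $[j,j+1)$ for an integer $j$. They are consecutive, and their values of $h_s^2$ are separated by

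$$
h_s^2-h_{s+2}^2\ge z_{s+2}^2\gtrsim e^{2j}.
$$

The magnitudes of the $n-1$ increments between them thus have a sum $\gtrsim(n-2)^2e^{2j}$. This sum is below 1, so $n\le2+O(e^{-j})$. By (12), $j$ lies between $\log z_{\min}-O(1)$ and $O(1)$. Summing over $j$ shows that the piece has length $O(1/z_{\min})$. ∎

The triplets (9) satisfy the assumptions with $\delta=1/10$. For this class, and for $\tau$ as in Theorem 4, the worst-case number of cycles needed to reach $\operatorname{off}(M)\le\|M\|/10$ is therefore $\Theta(\sqrt\kappa/\tau)$.

## 4 The rank of a singular product

We return to general $l$ and to the indexing of Section 2. The difficulty in Zwaan's conjecture comes from (K2). There the kernel may rotate although $\hat M=0$, and this could move nonzero entries of $M$ past the pivots. The next lemma shows that no rank is lost in this way.

**Lemma 7.** *After the first row sweep with RSVD22, the product has the form*

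$$
\begin{bmatrix}m_{11}&0\\\mathbf z&\widetilde M\end{bmatrix},
$$

*where $m_{11}\ne0$ or $\mathbf z$ lies in the range of $\widetilde M$.*

*Proof.* Suppose that $m_{11}=0$ at the end of the sweep. By (K1), every pivot $\hat M$ of the sweep was zero. If $U=I$ in all its steps, then the first column of $M$ starts as zero and stays zero, and we are done.

Otherwise, let $(1,j)$ be the first step with $U\ne I$. It falls under (K2) and has $b_{11}\neq0$. By (K2) and (K3), any step of the sweep that starts with $b_{11}=0$ has $U=I$ and leaves $b_{11}=0$. Hence each earlier step $(1,k)$ had $b_{11}\ne0$, and therefore $c_{11}=0$. As it also had $U=I$, it did not fall under (K2). Thus its pivot $\hat B$ was nonsingular, and it left $b_{kk}\ne0$.

After step $(1,j)$, the first column of $B$ vanishes outside rows $2,\dots,j-1$, because $\hat BU\mathbf e_1=0$. Columns $2,\dots,j-1$ also vanish outside these rows, and in these rows they form a nonsingular triangular block. Hence $B\mathbf x=0$ for some $\mathbf x$ with $x_1=1$. The remaining steps of the sweep have $b_{11}=0$ and $U=I$. At its end we thus have $M\mathbf x=0$, which proves the claim. ∎

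**Theorem 8.** *Let the product of a triplet have rank $r$, and use the kernel RSVD22. Then $M^{(1)}$ has exactly $r$ nonzero diagonal entries, and*

$$
M^{(2)}=\begin{bmatrix}M_{11}&M_{12}\\0&0\end{bmatrix},\qquad M^{(3)}=\begin{bmatrix}M_{11}'&0\\0&0\end{bmatrix},
$$

*where $M_{11}$ and $M_{11}'$ are nonsingular of order $r$. One cycle does not always produce the first of these forms.*

*Proof.* By Lemma 7, $\operatorname{rank}\widetilde M$ is $r-1$ if $m_{11}\ne0$, and $r$ otherwise. The remaining row sweeps leave $m_{11}$ alone and perform a cycle on the trailing triplet, whose product is $\widetilde M$. The first claim follows by induction on $l$.

No step lowers the number of nonzero diagonal entries, and by (1) this number cannot exceed $r$. It therefore stays equal to $r$. When row sweep $i\le r$ of the second cycle begins, some $m_{jj}$ with $j\ge i$ is thus nonzero. Hence some pivot of that sweep is nonzero, and (K1) shows that the sweep ends with $m_{ii}\ne0$. So $M_{11}$ is nonsingular, and the trailing diagonal block vanishes because the rank is $r$.

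In the third cycle, a step with $i\le r<j$ has $d=0$ and $a'\ne0$, so $\sin\psi=0$ by (2). The last $l-r$ rows therefore stay zero. Since the cycle ends with a lower-triangular matrix, we get the form of $M^{(3)}$.

Finally, the $3\times3$ triplet $(I,\mathbf e_2\mathbf e_3^T,I)$ gives $M^{(1)}=\pm\mathbf e_2\mathbf e_2^T$. ∎

The form of $M^{(2)}$ is the hypothesis under which [13, Sec. 4.2] derives the zero patterns needed for postprocessing. In exact arithmetic, the two additional rank decisions described there are thus unnecessary. The safeguard destroys this property if its tolerance is fixed independently of $A$.

**Proposition 9.** *Let $1\le\tau<\infty$ and*

$$
A=C=\begin{bmatrix}1&\tau&0\\0&1&\tau\\0&0&1\end{bmatrix},\qquad B=\mathbf e_1\mathbf e_3^T.
$$

*Then RSVD22-$\tau$ gives $|M^{(t)}|=\mathbf e_1\mathbf e_3^T$ for every $t$.*

*Proof.* Use the coordinates of Section 3.1. At either position we have $\hat B=0$ and $\hat A=\hat C=\left[\begin{smallmatrix}1&\tau\\0&1\end{smallmatrix}\right]$, and (K3) applies in both odd and even cycles. The kernel's initial solution $U=V=I$ has $\eta_k=1+2\tau$ and $\eta_h=\eta_l=\infty$, so $\eta_{\max}>\tau$. After a quarter turn, $\eta_g=\eta_k=\eta_{\max}=1$. The kernel therefore makes the turn, and triangularity forces $P$ and $Q$ to be quarter turns too. All effective rotations are the identity up to signs, so the triplet never changes except for signs. ∎

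## 5 The nearly singular case

In practice, zero singular values are replaced by small ones, and one would like Theorem 8 to hold approximately. The next theorem rules this out for any number of cycles that is independent of $l$.

**Theorem 10.** *For each $l\ge3$ there is a family of nonsingular upper-triangular $l\times l$ matrices $M=M(\epsilon)$ with the following property. If the kernel returns $|a'|\ge|d'|$ whenever $|a|>|d|$, then the iteration on $(I,M,I)$ satisfies*

$$
\lim_{\epsilon\to0}|M^{(t)}|=\mathbf e_{l-1-t}\mathbf e_{l-t}^T\qquad(t=0,1,\dots,l-2).
$$

By Lemma 1, the theorem applies to the min–max rule and to the left rule, as well as to kernels that always sort. It also applies to RSVD22-$\tau$, which agrees with RSVD22 on these triplets because $\eta_{\max}=1$ in every step.

The construction resembles a disordered eigenvalue in the unshifted QR iteration. Each row above the large entry contains a tiny entry that is amplified once per cycle. These entries are timed so that, in each cycle, one of them diverts the large entry just before it would enter a pivot.

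To make this precise, let $\epsilon_i=\epsilon^{5^i}$ for $i\ge0$. For $2\le n\le l$, put $\nu=\epsilon_{n-2}$ and define the weights

$$
\delta_i=\epsilon_i,\quad x_i=\epsilon_{i-1}^2\epsilon_i^{\,n-2-i}\quad(1\le i\le n-2),\qquad\delta_{n-1}=\nu^2,\quad x_{n-1}=1.
$$

A family of matrices has the *pattern* $\mathcal S_n$ if the following conditions hold as $\epsilon\to0$. Implied constants may depend on $l$.

- **(S1)** $|m_{ii}|\asymp\delta_i$ and $|m_{in}|\asymp x_i$ for $i<n$.
- **(S2)** $|m_{ij}|\lesssim\beta_{ij}:=x_ix_j\min\{\delta_i,\delta_j\}$ for distinct $i,j<n$.
- **(S3)** All other entries are $O(\nu^3)$.

Since $2+5k\le2\cdot5^k$ for integers $k\ge0$, we have $\nu^{2/5}\le x_i\le1$. All weights in (S1) and (S2) are thus at least $\nu^{12/5}$, so perturbations of size $O(\nu^3)$ preserve the pattern. Note also that all entries except $m_{n-1,n}$ tend to zero.

**Lemma 11.** *Let $n\ge3$, and let the kernel be as in Theorem 10. If $M$ is upper triangular with pattern $\mathcal S_n$, then $M^{(1)}$ has pattern $\mathcal S_{n-1}$.*

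*Proof.* Steps on disjoint index pairs commute and do not affect each other's pivots. We may therefore examine the steps in the column order $(1,2),(1,3),(2,3),(1,4),\dots$; cf. Hansen [8]. Put $\omega=\epsilon_{n-3}$, so that $\nu=\omega^5$. In each step with $i<n$ we will have $d/a\to0$, so (4) applies.

*Steps $(i,j)$ with $j<n$.* Both angles are $O(\alpha)$, where $\alpha=x_ix_j\delta_j/\delta_i$. For any third index $k<n$,

$$
\alpha\beta_{jk}\le\beta_{ik}\qquad\text{and}\qquad\alpha\beta_{ik}\le\beta_{jk}.
$$

Moreover, $\alpha=o(\min\{x_i,x_j\})$, and by (2) the diagonal entries change by factors $1+o(1)$. These steps thus preserve $\mathcal S_n$. They leave the leading block of order $n-1$ lower triangular.

*Steps $(i,n)$ with $i\le n-3$.* We claim that each of them preserves (S3), the orders of $m_{11},\dots,m_{n-1,n-1}$, and the orders of $m_{jn}$ for $i<j<n$, and that it produces

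$$
|m_{ji}|\asymp x_jx_i/\delta_i\qquad(i<j<n). \tag{14}
$$

Assume this for the earlier steps. Since $x_k/\delta_k\to0$ for $k\le n-3$, row $i$ has norm $O(\delta_i+x_i)=O(|a'|)$. By (4), $|\sin\psi|=O(\nu^3/|a'|)$. The left rotation therefore multiplies row $i$ by $1+o(1)$ and otherwise causes changes of size $O(\nu^3)$.

The right rotation has $|\tan\phi|\asymp x_i/\delta_i\to0$. Outside the pivot it acts only on the pairs $(m_{ji},m_{jn})$ with $i<j<n$. Here $m_{ji}=O(x_ix_j\delta_j)$ and $|m_{jn}|\asymp x_j$, which proves the claim.

*Step $(n-2,n)$.* The left rotation is harmless for the same reason. But now $|a|\asymp\omega^5$ and $|b|\asymp\omega^2$, so $\cos\phi\asymp\omega^3$. Before the step, $m_{n-1,n-2}=O(\nu^2)$ and $|m_{n-1,n}|\asymp1$. After it,

$$
|m_{n-2,n-2}|\asymp\omega^2,\qquad|m_{n-1,n-2}|\asymp1,\qquad|m_{n-1,n}|\asymp\omega^3. \tag{15}
$$

*Step $(n-1,n)$.* Here $|a|\asymp\nu^2$, $|b|\asymp\omega^3$, and $d=O(\nu^3)$. Hence $|a'|\asymp\omega^3$ and $|\sin\psi|=O(\nu^2)$, while the right rotation acts only on the pivot. The step makes $|m_{n-1,n-1}|\asymp\omega^3$ and changes the entries outside the pivot by $O(\nu^2)$. All rows and columns with index at least $n$ are now $O(\nu^2)$.

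*Steps $(i,j)$ with $j>n$.* Before step $(1,j)$, column $j$ has undergone only left rotations, so its norm is $O(\nu^3)$. Suppose that its norm is $\chi=o(|m_{ii}|)$ before a step with $i<n$. By (4), both angles are $O(\chi/|m_{ii}|)$. Since $\|M\|=O(1)$, the new norm of the column obeys the same bound. Now

$$
\prod_{i<n}|m_{ii}|\asymp\epsilon_1\cdots\epsilon_{n-3}\,\omega^5\ge\nu^2,
$$

so induction shows that all these angles are $O(\nu)$. The steps with $i\ge n$ mix only rows and columns of size $O(\nu)$. Altogether, the steps with $j>n$ change $M$ by $O(\nu)=O(\omega^5)$.

It remains to compare the result with $\mathcal S_{n-1}$. In that pattern, $\omega$ takes the place of $\nu$, and the weights are

$$
\delta_i'=\delta_i,\quad x_i'=x_i/\delta_i\quad(i\le n-3),\qquad\delta_{n-2}'=\omega^2,\quad x_{n-2}'=1.
$$

They satisfy $x_j=x_j'\delta_j'$ for $j\le n-2$. After transposition, (S1) thus follows from the orders of the diagonal entries, from (14) with $j=n-1$, and from (15). Condition (S2) follows from (14) with $j\le n-2$. The remaining entries are $O(\omega^3)$, which is (S3). ∎

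*Proof of Theorem 10.* Take the weights for $n=l$, and let

$$
M=\operatorname{diag}(\delta_1,\dots,\delta_{l-1},\nu^3)+\sum_{i<l}x_i\mathbf e_i\mathbf e_l^T.
$$

By Lemma 11, $M^{(t)}$ has pattern $\mathcal S_{l-t}$ for $t\le l-2$. All its entries except the one in position $(l-1-t,l-t)$ thus tend to zero, while its norm tends to 1. ∎

For the left rule, one more cycle always helps. The second statement below is included for contrast. It is in the spirit of [6, 9], and we claim no novelty for it.

**Theorem 12.** *For each $l\ge2$ there is a $q_l<1$ such that the following holds for all triplets of order $l$.*

1. *Under the left rule, $\operatorname{off}(M^{(l-1)})\le q_l\operatorname{off}(M)$.*
2. *Under the right rule, $\operatorname{off}(M^{(1)})\le q_l\operatorname{off}(M)$.*

*Proof.* A step acts on the off-diagonal part $N$ of $M$ by deleting $n_{ij}$ and then applying the two rotations. If a statement fails, then there are runs with $\|N\|_F=1$ in which all deleted entries tend to zero. Pass to a subsequence on which the initial $N$ and the finitely many angles converge. The limit is a nonzero strictly upper-triangular matrix $N$, together with rotations that obey the same rule and encounter only zero pivots. We show that this is impossible. In both cases, the first row of $N$ is zero at the end of the first row sweep.

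For the left rule, suppose that the rows below row $r$ are zero at the start of a cycle, where $1\le r\le l-1$. A step $(1,j)$ with $j>r$ combines the first row with a zero row, and so multiplies its norm by $\cos\psi\ne0$. The first row must therefore be zero before these steps, and the rows below row $r$ stay zero.

Repeating this argument on the trailing submatrices shows that the submatrix with indices $r,\dots,l$ is zero when row sweep $r$ begins. Columns $r,\dots,l$ are then zero, and they remain so. After transposition, we may replace $r$ by $r-1$. Since we can start with $r=l-1$, we get $N=0$ after $l-1$ cycles, a contradiction.

For the right rule, $\mathbf e_1$ is initially a null vector of $N$. The first row sweep turns it into a null vector whose first component is a product of cosines, and hence nonzero. The first column is then a combination of the other columns, so the trailing submatrix has the same rank as $N$. By induction this rank is zero, again a contradiction. ∎

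By Theorems 10 and 12, the least number of cycles that guarantees a uniform contraction of $\operatorname{off}(M)$ under LAPACK's choice of angles is exactly $l-1$.

**Remark 13.** The right rule moves the problem to the other end of the spectrum. For the matrices of Theorem 10, the triplet $(M,I,I)$ has the product $M^{-1}$, and the right rule for $M^{-1}$ is the left rule for $M$. After $l-2$ cycles, all diagonal entries of this product thus tend to infinity in magnitude as $\epsilon\to0$, while its smallest singular value tends to 1.

## 6 Conclusions

This work showed that a bounded $\eta_{\max}$ and a uniformly bounded number of cycles cannot both be guaranteed. For $\tau$ up to a small multiple of $\kappa^{1/4}$, every $\tau$-guarded kernel can need $\Omega(\sqrt\kappa/\tau)$ cycles on a $3\times3$ triplet. An implicit Kogbetliantz iteration that is both provably stable and provably fast must therefore obtain its stability without enforcing a fixed bound on $\eta_{\max}$.

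We also found that RSVD22 brings an exactly singular product into rank-revealing form in two cycles, which proves Zwaan's conjecture. An arbitrarily small perturbation of a rank-one product can nevertheless hide its dominant singular value for $l-2$ cycles.

Several limitations remain. The results concern exact arithmetic, and we have not estimated the constants. The upper bound in Theorem 6 covers only $3\times3$ triplets with $A=I$ and separated singular values. The matrices in Theorem 10 have condition numbers that grow doubly exponentially with $l$, so they restrict what can be proved and say little about typical inputs. Finally, Theorem 12 does not cover the min–max rule. We do not know whether any number of cycles that depends only on $l$ guarantees a uniform contraction for that rule.
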